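\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\act}{\bm{\lambda}}
\newcommand{\cand}{\mathcal{C}}
\newcommand{\Coin}{\textnormal{\textsc{Coin}}}
\newcommand{\Sweep}{\textnormal{\textsc{Sweep}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Perfect Sampling for Hard Spheres\\ by Lazy Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

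\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Anand, G\"obel, Pappik and Perkins that strong spatial mixing yields a perfect sampler for the hard-sphere model whose expected running time is linear in the volume. The proof uses rejection sampling, the variance of a sample mean and the ratio test. The same sampler works for every finite-range repulsive potential. In that setting it removes the logarithmic factors from the known running time, as well as the need to know the mixing constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Gibbs point process describes a gas by reweighting a Poisson process according to the interactions between its points. In the basic example, the hard-sphere model, the points are the centers of equal balls that may not overlap. Much of what is believed about this model comes from simulation, going back to the first use of the Metropolis algorithm~\cite{MRRTT}.

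A Markov chain run for a fixed time generally gives only an approximate sample. A \emph{perfect} sampler, such as coupling from the past~\cite{PW}, runs for a random time and outputs exactly the desired distribution. The best expected running time one can ask for is linear in the volume, as this is the size of the output.

Anand, G\"obel, Pappik and Perkins~\cite{AGPP} proved that this running time is achievable for hard spheres whenever strong spatial mixing holds. Their algorithm repairs a configuration block by block, using a Bayes filter to cancel the bias. Its analysis has four substantial parts: an invariant for the conditional law of the repaired region, a multiplicative form of spatial mixing obtained through point densities, a discretization of boundary conditions and partition functions, and a Bernoulli factory for division.

This paper proves their theorem with a different algorithm, which needs none of these four parts. Correctness follows by a finite induction, and strong spatial mixing is used once, directly from its definition. The proofs of our two theorems are self-contained.

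\subsection{The hard-sphere model, strong spatial mixing, and perfect sampling}

Fix a dimension $d$ and a range $r>0$. An \emph{activity function} is a bounded measurable map $\act\colon\R^d\to\R_{\ge0}$. For a bounded measurable region $\Lambda$, the hard-sphere model $\mu_{\act,\Lambda}$ is the law of a Poisson process of intensity $\act$ on $\Lambda$, conditioned to have no two points at distance less than $r$. We write $|\Lambda|$ for the volume of $\Lambda$, and $|\mu-\mu'|_{\Lambda'}$ for the total variation distance between the laws of $X\cap\Lambda'$ under $X\sim\mu$ and under $X\sim\mu'$.

\begin{definition}[\cite{MP,AGPP}]\label{def:ssm}
Let $a,b>0$. The model has \emph{$(a,b)$-strong spatial mixing up to $\lambda$} if
\[
|\mu_{\act,\Lambda}-\mu_{\act',\Lambda}|_{\Lambda'}
\le a\,|\Lambda'|\,\e^{-b\,\dist(\Lambda',\,\supp(\act-\act'))}
\]
for all bounded measurable $\Lambda'\subseteq\Lambda$ and all activity functions $\act,\act'\le\lambda$.
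\end{definition}

Running times are asymptotic in the size of the box. We therefore take boxes to have all sides at least $r$, which covers the large cubes $[0,L)^d$ treated in~\cite{AGPP}.

\begin{theorem}\label{thm:hs}
There is an algorithm that, given any activity $\lambda>0$ and any box $\Lambda\subset\R^d$, halts almost surely and outputs an exact sample from the hard-sphere model $\mu_{\lambda,\Lambda}$. If the model has $(a,b)$-strong spatial mixing up to $\lambda$, then the expected running time is $O(|\Lambda|)$, with a constant depending only on $a,b,\lambda$ and the fixed parameters $d,r$.
\end{theorem}

The running time bound in~\cite{AGPP} holds once an update radius has been chosen large enough in terms of $a$ and $b$. The algorithm given here has no parameter to choose.

\subsection{Gibbs point processes with finite-range repulsive potentials}

A \emph{repulsive potential of range $r$} is a symmetric measurable function $\phi\colon\R^d\times\R^d\to[0,\infty]$ that vanishes on pairs at distance at least $r$. Its Gibbs point process $\mu_{\act,\Lambda}$ has density proportional to $\prod_{\{x,y\}\subseteq X}\e^{-\phi(x,y)}$ with respect to the Poisson process of intensity $\act$ on $\Lambda$. Hard spheres are the case where $\phi=\infty$ at all distances below $r$. Definition~\ref{def:ssm} applies without change.

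\begin{theorem}\label{thm:rep}
For every repulsive potential of range $r$, every activity function $\act\le\lambda$ and every box $\Lambda$, the same algorithm halts almost surely and outputs an exact sample from $\mu_{\act,\Lambda}$. Under $(a,b)$-strong spatial mixing up to $\lambda$, its expected running time is $O(|\Lambda|)$, with a constant depending only on $a,b,\lambda,d,r$.
\end{theorem}

The corresponding algorithm in~\cite{AGPP} takes expected time $O(|\Lambda|\log^{O(1)}|\Lambda|)$ and has to be given valid constants $a,b$ in order to be correct. Removing the second requirement was proposed there as a future direction.

Explicit ranges of activities come from two known results, which we use only for the next corollary. Michelen and Perkins~\cite{MP} proved that a finite-range repulsive potential has strong spatial mixing up to every $\lambda<\e/C_\phi$. G\"obel, Jenssen, Michelen, Pappik, Perkins and Schiller~\cite[Theorem~1.7]{GJMPPS} proved the same for every $\lambda<\lambda_{\mathrm{spec}}$. Here
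\[
C_\phi=\sup_x\int\bigl(1-\e^{-\phi(x,y)}\bigr)\,\dd y,
\qquad
\frac1{\lambda_{\mathrm{spec}}}=\sup_{\|f\|_2=1}\iint f(x)f(y)\bigl(\e^{-\phi(x,y)}-1\bigr)\,\dd x\,\dd y,
\]
with $f$ real-valued. For hard spheres, $C_\phi$ is the volume of a ball of radius $r$.

\begin{corollary}
The expected running time is $O(|\Lambda|)$ whenever $\lambda<\max\{\e/C_\phi,\lambda_{\mathrm{spec}}\}$.
\end{corollary}

\subsection{Related work and future directions}

\subsubsection*{Related work}

Efficient perfect samplers for hard spheres at smaller activities were given by Huber~\cite{Huber12} and by Guo and Jerrum~\cite{GJ}. To our knowledge, \cite{AGPP} contains the only earlier proof that strong spatial mixing suffices. It adapts the algorithm of Feng, Guo and Yin~\cite{FGY} for discrete spin systems.

Our starting point is instead the lazy sampler of Anand and Jerrum~\cite{AJ}, also for discrete spin systems. The plan of sampling a surrounding shell recursively, and only when its state could change the answer, is theirs. So is the comparison between the probability of this event and the size of the shell. Their algorithm enumerates all configurations on the shell and computes exact marginals for each, and neither step is available in the continuum.

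The other ingredients have precedents too. Testing a proposal at one site against a partly revealed sample of the remaining system is Huber's partially recursive acceptance rejection~\cite{Huber17}. Drawing Poisson points first and deciding later which to keep is familiar from dominated coupling from the past~\cite{KM} and from disagreement percolation~\cite{HH}. It is standard that an unbiased estimate with values in $[0,1]$ gives an exact coin~\cite{LKPR}. Closest to our use of estimates is recent work of Liu, Wang, Yin and Zhou~\cite{LWYZ} on systems with finitely many spins. They run a batch of trials for each possible answer to a recursive query, and skip the query when the aligned batches agree.

What we add is a way to make these ideas work together in the continuum. Proposal lists that end at the first empty proposal leave only finitely many boundary conditions to consider, and a radius that grows with the depth of the recursion removes all tuning.

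\subsubsection*{Future directions}

Our constants are very large, and we make no claim that the algorithm is practical. It would be interesting to reduce them, and to treat potentials of unbounded range, for which a shell no longer separates its interior from its exterior.

\subsection{Outline of the paper}

Section~\ref{sec:idea} explains the idea and Section~\ref{sec:prelim} fixes notation. The algorithm is stated in Section~\ref{sec:alg} and proved correct in Section~\ref{sec:correct}. Section~\ref{sec:ssm} analyzes a single call. Theorems~\ref{thm:hs} and~\ref{thm:rep} are then proved in Sections~\ref{sec:hs} and~\ref{sec:rep}.

\section{Intuitive idea behind the algorithm}\label{sec:idea}

Cut $\Lambda$ into cells of side $r$ and fill them one at a time by rejection sampling. For hard spheres, a Poisson proposal $Y$ in the current cell should be accepted with the probability $q$ that it forms a packing together with the points already placed and an independent sample of the remaining cells. The empty proposal is always accepted. So if we draw proposals in advance until the first empty one, we get a short list that is certain to contain the final content of the cell.

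It remains to flip a coin of bias $q$. We have $q=\E\,p(\xi)$, where $\xi$ is the configuration on a shell of cells around $Y$ and $p(\xi)$ is the acceptance probability given $\xi$. We draw the lists for the cells of the shell, which leaves finitely many candidates for $\xi$. For each candidate we estimate $p(\xi)$ by a sample mean $\hat p(\xi)$. The coin is the indicator of $\theta<\hat p(\xi)$, where $\theta$ is uniform on $[0,1]$. It has exactly the right bias because sample means are unbiased.

Under strong spatial mixing all the estimates are close to each other, so the comparison with $\theta$ usually comes out the same for every candidate. Only when it does not do we find out which candidate is the true $\xi$, by filling the shell recursively.

\section{Preliminaries}\label{sec:prelim}

Fix a repulsive potential $\phi$ of range $r$, an activity function $\act\le\lambda$ and a box $\Lambda$. A \emph{configuration} is a finite subset $X$ of $\Lambda$, and $|X|$ is its number of points. Unless stated otherwise, implied constants depend only on $\lambda,d,r$. We charge unit cost for elementary operations on reals, array accesses, uniform samples from $[0,1]$, and evaluations of $\phi$ and $\act$.

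\subsection{Gibbs point processes}

For disjoint configurations $X$ and $\eta$, set
\[
w(X\mid\eta)=\prod_{\{x,y\}\subseteq X}\e^{-\phi(x,y)}\prod_{x\in X,\ y\in\eta}\e^{-\phi(x,y)}\in[0,1].
\]
Then $w(\emptyset\mid\eta)=1$, and for pairwise disjoint $X,Y,\eta$,
\begin{equation}\label{eq:chain}
w(X\cup Y\mid\eta)=w(X\mid\eta)\,w(Y\mid\eta\cup X).
\end{equation}

For $v\in\Z^d$, the \emph{cell} $v$ is $\Lambda_v=\Lambda\cap(rv+[0,r)^d)$. Let $V$ index the nonempty cells, so that $|V|=O(|\Lambda|)$, and let $\Lambda_U=\bigcup_{u\in U}\Lambda_u$ for $U\subseteq V$. With $\|\cdot\|$ the maximum norm on $\Z^d$, we have $\dist(\Lambda_u,\Lambda_v)\ge(\|u-v\|-1)r$. In particular, cells with $\|u-v\|\ge2$ do not interact.

Let $P_U$ be the law of the Poisson process of intensity $\act$ on $\Lambda_U$. It can be sampled in expected time $O(1)$ per cell, by thinning a process of intensity $\lambda$. For a configuration $\eta$ outside $\Lambda_U$, define the probability measure
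\[
\mu_U^\eta(\dd X)\propto w(X\mid\eta)\,P_U(\dd X).
\]
This is the Gibbs point process on $\Lambda_U$ with activity function $\act_\eta(x)=\act(x)\prod_{y\in\eta}\e^{-\phi(x,y)}\le\lambda$. Our target is $\mu_V^\emptyset$.

Since $P_U$ is a product over cells, \eqref{eq:chain} gives the usual \emph{Markov property}. Namely, if $X\sim\mu_U^\eta$ and $S\subseteq U$, then given $X\cap\Lambda_S=\xi$, the rest of $X$ has law $\mu_{U\setminus S}^{\eta\cup\xi}$. If moreover $B\subseteq U\setminus S$ does not interact with $U\setminus(S\cup B)$, then the density of this law factorizes, so the conditional law of $X\cap\Lambda_B$ is $\mu_B^{\eta\cup\xi}$.

\begin{lemma}\label{lem:marginal}
Let $v\in V\setminus U$ and let $\eta$ lie outside $\Lambda_{U\cup\{v\}}$. For configurations $Y\subset\Lambda_v$ define
\[
q_U^\eta(Y)=\E_{X\sim\mu_U^\eta}\,w(Y\mid\eta\cup X)\in[0,1].
\]
Then $q_U^\eta(\emptyset)=1$, and the marginal of $\mu_{U\cup\{v\}}^\eta$ on $\Lambda_v$ is proportional to $q_U^\eta(Y)\,P_{\{v\}}(\dd Y)$.
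\end{lemma}

\begin{proof}
The first claim holds as $w(\emptyset\mid\cdot)=1$. By \eqref{eq:chain}, the marginal density at $Y$ is proportional to
\[
\int w(X\cup Y\mid\eta)\,P_U(\dd X)=\int w(Y\mid\eta\cup X)\,w(X\mid\eta)\,P_U(\dd X)\propto q_U^\eta(Y).\qedhere
\]
\end{proof}

\subsection{Rejection sampling and lists}

If independent proposals $Y\sim P$ are each accepted with probability $f(Y)$, where $\int f\,\dd P>0$, then the first accepted proposal has law proportional to $f(Y)P(\dd Y)$. If $f(\emptyset)=1$, this procedure never goes past the first empty proposal. For example, $P=P_B$ and $f=w(\,\cdot\mid\eta)$ give an exact sample from $\mu_B^\eta$ after at most $1/P_B(\{\emptyset\})\le\e^{\lambda r^d|B|}$ proposals in expectation.

A \emph{list} $L_u$ for the cell $u$ consists of independent samples $Y_1,Y_2,\dots$ from $P_{\{u\}}$, up to and including the first empty one. Let $T_u$ be the total number of points in $L_u$. The list has at most $T_u$ nonempty entries. It reaches $Y_i$ with probability at most $(1-\e^{-\lambda r^d})^{i-1}$, and this event is independent of $Y_i$. Minkowski's inequality therefore gives, for each fixed $k\ge1$,
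\begin{equation}\label{eq:moments}
(\E\,T_u^k)^{1/k}\le(\E\,|Y_1|^k)^{1/k}\sum_{i\ge1}\bigl(1-\e^{-\lambda r^d}\bigr)^{(i-1)/k}=O(1).
\end{equation}

\section{The algorithm}\label{sec:alg}

Two procedures call each other. In both, $U$ is the set of unfilled cells, $\eta$ is a configuration outside $\Lambda_U$, and the \emph{level} $n\ge1$ is the depth of the recursion. The procedure \Sweep{} fills a set of cells $S\subseteq U$ from given lists. The procedure \Coin{} decides whether to accept a nonempty proposal $Y$ in a cell $v\notin U$ that contains no point of $\eta$. Every call uses fresh randomness.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Sweep(U,\eta,S,(L_u)_{u\in S},n)$}
set $\xi=\emptyset$\;
\ForEach{$u\in S$, in lexicographic order}{
  remove $u$ from $U$\;
  scan $L_u$ in order, stopping at the first entry $Y$ such that $Y=\emptyset$ or $\Coin(U,\eta\cup\xi,u,Y,n)$ returns $1$\;
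  add the points of $Y$ to $\xi$\;
}
\Return $\xi$\;
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Coin(U,\eta,v,Y,n)$}
set $\ell=\ell_n=\lceil n^{1/d}\rceil+1$\;
set $B=\{u\in U:\|u-v\|<\ell\}$ and $S=\{u\in U:\|u-v\|=\ell\}$\;
draw independent lists $(L_u)_{u\in S}$\;
let $\cand$ be the set of \emph{candidates}, the unions of one entry from each list\;
\ForEach{$\xi\in\cand$}{
  draw $N=4^n|\cand|$ independent samples $X_1,\dots,X_N$ from $\mu_B^{\eta\cup\xi}$ by rejection from $P_B$\;
  set $\hat p(\xi)=\frac1N\sum_{i=1}^N w(Y\mid\eta\cup X_i)$\;
}
draw $\theta$ uniformly from $[0,1]$\;
\lIf{$\theta<\min_{\cand}\hat p$}{\Return $1$}
\lIf{$\theta\ge\max_{\cand}\hat p$}{\Return $0$}
set $\xi^*=\Sweep(U,\eta,S,(L_u)_{u\in S},n+1)$\;
\Return $\mathbf 1\{\theta<\hat p(\xi^*)\}$\;
\end{algorithm}

\medskip\noindent
\textbf{The sampler} draws independent lists $(L_u)_{u\in V}$ and outputs $\Sweep(V,\emptyset,V,(L_u)_{u\in V},1)$.
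\medskip

If $S$ is empty, then $\cand=\{\emptyset\}$ and \Coin{} does not recurse. The arguments $U$ and $\eta$ are never copied. They are kept in an array indexed by cells, which \Sweep{} updates in place and restores before returning.

\section{Proof of correctness}\label{sec:correct}

No mixing assumption is made in this section. In a call to \Coin{}, define for every configuration $\xi\subset\Lambda_S$
\[
p(\xi)=\E_{X\sim\mu_B^{\eta\cup\xi}}\,w(Y\mid\eta\cup X).
\]
Given the lists, $\hat p(\xi)$ has mean $p(\xi)$ for each candidate $\xi$.

\begin{lemma}\label{lem:correct}
Both procedures halt almost surely, and the following hold.
\begin{enumerate}
\item[(i)] Run with independently drawn lists, $\Sweep(U,\eta,S,(L_u)_{u\in S},n)$ outputs a sample from the marginal of $\mu_U^\eta$ on $\Lambda_S$.
\item[(ii)] $\Coin(U,\eta,v,Y,n)$ returns $1$ with probability $q_U^\eta(Y)$.
\end{enumerate}
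In particular, the sampler halts almost surely and its output has law $\mu_V^\emptyset=\mu_{\act,\Lambda}$.
\end{lemma}

\begin{proof}
We use induction on $|U|$, so assume the lemma for all smaller sets.

(i) \Sweep{} makes finitely many calls to \Coin{}, all on proper subsets of $U$ (and none if $U=\emptyset$). Hence it halts almost surely. Consider the step for the cell $u$. Let $U'$ be the unfilled set after $u$ is removed, and let $\xi$ consist of the points chosen so far. The list $L_u$ is independent of the earlier steps. So by (ii) for $U'$, the scan of $L_u$ is rejection sampling from $P_{\{u\}}$ with acceptance probability $q_{U'}^{\eta\cup\xi}$. By Lemma~\ref{lem:marginal}, the chosen entry is distributed as the marginal of $\mu_{U'\cup\{u\}}^{\eta\cup\xi}$ on $\Lambda_u$. By the Markov property, this is the conditional law of the cell $u$ under $\mu_U^\eta$, given that the earlier cells contain $\xi$. The chain rule gives (i).

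(ii) Consider the variant of \Coin{} without the two early returns. It halts almost surely by (i). The output $\xi^*$ of \Sweep{} is always a candidate, so the variant returns the same bit as \Coin{}, and we may analyze it instead. Given the lists, the three objects $\xi^*$, $\theta$ and $(\hat p(\xi))_{\xi\in\cand}$ are independent. Thus, given the lists and $\xi^*$, the bit equals $1$ with probability $p(\xi^*)$. Averaging and using (i), it equals $1$ with probability $\E\,p(X\cap\Lambda_S)$, where $X\sim\mu_U^\eta$.

Since $\ell\ge2$, the weight $w(Y\mid\eta\cup X)$ depends on $X$ only through $X\cap\Lambda_B$. Also $B$ does not interact with $U\setminus(S\cup B)$. The Markov property now shows that $p(X\cap\Lambda_S)$ is the conditional expectation of this weight given $X\cap\Lambda_S$. Its mean is therefore $q_U^\eta(Y)$.
\end{proof}

\section{Strong spatial mixing and the cost of one call}\label{sec:ssm}

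We first show that a call at a high level rarely recurses.

\begin{lemma}\label{lem:recurse}
Assume $(a,b)$-strong spatial mixing up to $\lambda$. Given its input and its lists, a call to \Coin{} at level $n$ invokes \Sweep{} with probability at most
\[
\delta_n=2a(3r)^d\,\e^{-br(\ell_n-3)}+2^{-n}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda'$ be the union of the cells $u\in B$ with $\|u-v\|\le1$. The function $X\mapsto w(Y\mid\eta\cup X)$ has values in $[0,1]$ and depends only on $X\cap\Lambda'$. For $\xi\subset\Lambda_S$, the activity functions $\act_{\eta\cup\xi}$ and $\act_\eta$ differ only within distance $r$ of $\Lambda_S$, and $\dist(\Lambda',\Lambda_S)\ge(\ell-2)r$. Definition~\ref{def:ssm} on the region $\Lambda_B$ gives
\[
|p(\xi)-p(\emptyset)|\le a(3r)^d\,\e^{-br(\ell-3)}=:\varepsilon .
\]
Now condition on the lists. Each $\hat p(\xi)$ is a mean of $N$ independent variables in $[0,1]$, so
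\[
\E\max_{\xi\in\cand}|\hat p(\xi)-p(\xi)|
\le\Bigl(\sum_{\xi\in\cand}\operatorname{Var}\hat p(\xi)\Bigr)^{1/2}
\le\Bigl(\frac{|\cand|}{4N}\Bigr)^{1/2}=2^{-n-1}.
\]
The call invokes \Sweep{} with probability $\E[\max_\cand\hat p-\min_\cand\hat p]\le2\varepsilon+2\cdot2^{-n-1}=\delta_n$.
\end{proof}

Since $\ell_n\ge n^{1/d}$, the bound $\delta_n$ tends to zero faster than any power of $n$.

The \emph{own work} of a call to \Coin{} is its running time, not counting time spent inside further calls to \Coin{}. A crude bound on it is enough.

\begin{lemma}\label{lem:work}
Let $m\ge1$ be the number of points of $\eta\cup Y$ in the cells $u$ with $\|u-v\|\le\ell_n$. The expected own work of $\Coin(U,\eta,v,Y,n)$ is at most $\e^{O(n)}m^2$.
\end{lemma}

\begin{proof}
Only these cells need to be read, and there are at most $(2\ell_n+1)^d=O(n)$ of them. By \eqref{eq:moments}, drawing and scanning the lists takes expected time $O(n)$. Condition on the lists and put $T=\sum_{u\in S}T_u$. The call draws $4^n|\cand|^2$ samples, each of which needs $\e^{O(n)}$ proposals in expectation. Generating a proposal and computing its weights takes expected time $O((n+m+T)^2)$. By Wald's identity, the total expected cost of the estimates is at most $\e^{O(n)}m^2|\cand|^2(1+T)^2$. Both $|\cand|$ and $1+T$ are at most $\prod_{u\in S}(1+T_u)$. Averaging over the independent lists, \eqref{eq:moments} gives
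\[
\E\bigl[|\cand|^2(1+T)^2\bigr]\le\prod_{u\in S}\E(1+T_u)^4\le\e^{O(n)}.\qedhere
\]
\end{proof}

\section{Hard-sphere model}\label{sec:hs}

\begin{proof}[Proof of Theorem~\ref{thm:hs}]
By Lemma~\ref{lem:correct}, only the running time remains. In every call made by the sampler, $\eta$ is a packing. Indeed, if $\eta$ is a packing and $\eta\cup Y$ is not, then all the estimates $\hat p$ vanish and $Y$ is rejected. A packing has $O(1)$ points per cell, so $m\le O(n)+|Y|$ in Lemma~\ref{lem:work}. Hence the expected own work at level $n$ is at most $K^n|Y|^2$ for some constant $K$.

Each level removes a cell, so calls to \Coin{} at level $n$ have $|U|\le|V|-n$. Let $c_n$ be the supremum of
\[
\frac{\E[\text{running time of }\Coin(U,\eta,v,Y,n)]}{|Y|^2}
\]
over all inputs in which $|U|\le|V|-n$ and $\eta$ is a packing. For $n>|V|$ there are no such inputs, and $c_n=0$.

\Sweep{} calls \Coin{} at most once for each nonempty entry. So, given its lists, a \Sweep{} at level $n$ spends expected time at most
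\begin{equation}\label{eq:sweep}
c_n\sum_{u\in S}\sum_{Y'\in L_u}|Y'|^2\le c_n\sum_{u\in S}T_u^2
\end{equation}
in these calls. Combining this with Lemma~\ref{lem:recurse}, and then averaging over the lists by \eqref{eq:moments}, we get
\begin{equation}\label{eq:rec}
c_n\le K^n+\beta_n\,c_{n+1},
\end{equation}
where $\beta_n$ is a constant multiple of $\ell_n^{\,d-1}\delta_n$, since $|S|=O(\ell_n^{\,d-1})$. Iterating,
\begin{equation}\label{eq:series}
c_1\le\sum_{n\ge1}K^n\beta_1\cdots\beta_{n-1}.
\end{equation}
As $\beta_n\to0$, this series converges by the ratio test. Its sum depends only on $a,b,\lambda,d,r$.

Finally, the sampler draws and scans its own lists in expected time $O(|V|)$. By \eqref{eq:sweep} and \eqref{eq:moments}, it spends expected time $O(c_1|V|)$ in calls to \Coin{}. Since $|V|=O(|\Lambda|)$, the theorem follows.
\end{proof}

\begin{remark}
The proof needs only $\ell_n^{\,d-1}\delta_n\to0$. Theorem~\ref{thm:hs} therefore remains true if the decay $\e^{-bt}$ at distance $t$ in Definition~\ref{def:ssm} is replaced by any bounded nonincreasing function that is $o(t^{1-d})$. A relaxation of this kind was also suggested in~\cite{AGPP}.
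\end{remark}

\section{General repulsive potentials}\label{sec:rep}

Without a hard core, a cell can hold arbitrarily many points of $\eta$. We account for them by replacing $|Y|$ with a weighted count.

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Again Lemma~\ref{lem:correct} leaves only the running time. Define the \emph{size} of an input $(U,\eta,v,Y,n)$ by
\[
s=\sum_{z\in V}\frac{|(\eta\cup Y)\cap\Lambda_z|}{(1+\|z-v\|)^{d+1}}\ \ge\ |Y|\ \ge\ 1 .
\]
Let $c_n$ now be the supremum of the expected running time of \Coin{} divided by $s^2$, over all inputs of level $n$ with $|U|\le|V|-n$. As before, $c_n=0$ for $n>|V|$. Put $A_n=(1+\ell_n)^{d+1}$. In Lemma~\ref{lem:work} we have $m\le A_ns$, so the expected own work is at most $K^ns^2$ for some constant $K$.

If the call recurses, it makes at most $T=\sum_{u\in S}T_u$ calls at level $n+1$. Each is at a cell $u$ with $\|u-v\|=\ell_n$, and its input consists of $\eta$ and at most $T$ further points. Since $1+\|z-v\|\le(1+\ell_n)(1+\|z-u\|)$ for all $z$, that input has size at most $A_ns+T\le A_n(1+T)s$. By Lemma~\ref{lem:recurse}, the expected time spent in these calls is at most
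\[
\delta_n\,A_n^2\,\E\bigl[(1+T)^3\bigr]\,c_{n+1}\,s^2 .
\]
Minkowski's inequality and \eqref{eq:moments} give $\E[(1+T)^3]=O(n^3)$. So \eqref{eq:rec} holds with $\beta_n$ a constant multiple of $n^3A_n^2\delta_n$. This still tends to zero, and \eqref{eq:series} bounds $c_1$ in terms of $a,b,\lambda,d,r$.

It remains to consider the lists $(L_u)_{u\in V}$ of the sampler itself. Set
\[
\sigma_v=\sum_{z\in V}\frac{T_z}{(1+\|z-v\|)^{d+1}}.
\]
At the cell $v$ the sampler makes at most $T_v\le\sigma_v$ calls of level $1$, each of size at most $\sigma_v$. The weights $(1+\|z\|)^{-d-1}$ are summable over $\Z^d$, so Minkowski's inequality and \eqref{eq:moments} give $\E\,\sigma_v^3=O(1)$. The expected running time is thus at most
\[
O(|V|)+c_1\sum_{v\in V}\E\,\sigma_v^3=O\bigl((1+c_1)|\Lambda|\bigr).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGPP}
K.~Anand, A.~G\"obel, M.~Pappik, and W.~Perkins.
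Perfect sampling for hard spheres from strong spatial mixing.
In \emph{APPROX/RANDOM 2023}, LIPIcs 275, 38:1--38:18, 2023. Full version: arXiv:2305.02450.

\bibitem{AJ}
K.~Anand and M.~Jerrum.
Perfect sampling in infinite spin systems via strong spatial mixing.
\emph{SIAM J. Comput.}, 51:1280--1295, 2022.

\bibitem{FGY}
W.~Feng, H.~Guo, and Y.~Yin.
Perfect sampling from spatial mixing.
\emph{Random Structures Algorithms}, 61, 2022. arXiv:1907.06033.

\bibitem{GJMPPS}
A.~G\"obel, M.~Jenssen, M.~Michelen, M.~Pappik, W.~Perkins, and L.~Schiller.
Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps.
arXiv:2606.28009, 2026.

\bibitem{GJ}
H.~Guo and M.~Jerrum.
Perfect simulation of the hard disks model by partial rejection sampling.
\emph{Ann. Inst. Henri Poincar\'e D}, 8(2):159--177, 2021.

\bibitem{HH}
C.~Hofer-Temmel and P.~Houdebert.
Disagreement percolation for Gibbs ball models.
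\emph{Stochastic Process. Appl.}, 129, 2019.

\bibitem{Huber12}
M.~Huber.
Spatial birth--death swap chains.
\emph{Bernoulli}, 18(3):1031--1041, 2012.

\bibitem{Huber17}
M.~Huber.
Partially recursive acceptance rejection.
arXiv:1701.00821, 2017.

\bibitem{KM}
W.~S. Kendall and J.~M{\o}ller.
Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes.
\emph{Adv. in Appl. Probab.}, 32:844--865, 2000.

\bibitem{LKPR}
K.~{\L}atuszy\'nski, I.~Kosmidis, O.~Papaspiliopoulos, and G.~O. Roberts.
Simulating events of unknown probabilities via reverse time martingales.
\emph{Random Structures Algorithms}, 38, 2011. arXiv:0907.4018.

\bibitem{LWYZ}
H.~Liu, C.~Wang, Y.~Yin, and C.~Zhou.
Exact local sampling from coupling independence.
arXiv:2612.31093, 2026.

\bibitem{MRRTT}
N.~Metropolis, A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller, and E.~Teller.
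Equation of state calculations by fast computing machines.
\emph{J. Chem. Phys.}, 21:1087--1092, 1953.

\bibitem{MP}
M.~Michelen and W.~Perkins.
Strong spatial mixing for repulsive point processes.
\emph{J. Stat. Phys.}, 189, 2022. arXiv:2202.08753.

\bibitem{PW}
J.~G. Propp and D.~B. Wilson.
Exact sampling with coupled Markov chains and applications to statistical mechanics.
\emph{Random Structures Algorithms}, 9:223--252, 1996.

\end{thebibliography}

\end{document}
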